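# After the Trial: Tight Causal Bounds for Model Updates from Confounded Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning (ML) model used for decision support is often trialed once, and then updated and redeployed without randomization. Chen and Oberst (2025) gave tight bounds on the causal impact of an untrialed update, provided that all data come from a randomized trial and that user trust depends on one known number. We remove both requirements. Each past deployment may suffer bounded unmeasured confounding, and outcomes need only be monotone in a known partial ordering of model outputs and performance characteristics. We obtain the tight bounds as an explicit shortest-path formula, for any number of deployments and any bounded outcome. The formula also yields every testable implication of the assumptions and, through optimal transport, tight bounds on comparisons between models. Our bounds cannot be recovered by intersecting existing ones: $K$ confounded deployments can identify the value of an update exactly while any $K-1$ of them leave it almost unrestricted.

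## 1 Introduction

The value of an ML decision-support tool depends on what it recommends and on how far its users trust it. A randomized controlled trial (RCT) measures the combined effect, but only for the model versions that it includes. Later versions usually enter service site by site, in patient populations that differ in unrecorded ways. Much of the evidence available for judging the next update is therefore confounded.

Chen and Oberst (2025) showed how to use the randomized part of this evidence. They assume that, for a fixed output, a better-performing model never worsens the outcome, and they derive tight bounds on the mean outcome under a new model. They list three limitations: the bounds are pessimistic about outputs never seen in the trial, performance must be a single number, and an RCT is required. Zhang et al. (2026) address the first by using the correctness of individual predictions, and they let the scalar performance measure vary by subgroup. They still require an RCT, and they do not claim that their bounds are tight.

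We give a tight theorem that contains both settings and needs neither randomization nor a scalar performance measure. A natural attempt would be to run a sensitivity analysis on each deployment and intersect the results. This can lose almost all of the information. Suppose an earlier model shows that few patients have the worst outcome. Then the confounder in a later deployment cannot move much probability to that outcome, which limits what it can do at the other outcome levels. This limit passes in turn to the next deployment. Our main theorem computes the total effect of this propagation and shows that no further information remains.

Our contributions are the following:

- We bound the outcome distribution under any new model (Theorem 3.1), prove that the bounds are tight (Theorem 3.2), and characterize the data consistent with our assumptions (Proposition 3.1). The gain over intersection can be almost the entire outcome range (Proposition 3.2).
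- We give tight bounds on differences between models (Theorem 3.3). These improve on subtracting separate bounds even in the original randomized setting.
- We treat confounded assignment within one population (Corollary 3.1). We show that the shared population of one trial's arms can be exploited in polynomial time, while the problem with many trials is NP-hard (Proposition 3.3).
- We give finite-sample confidence bounds that hold for all future updates at once (Proposition 3.4).

**Related literature:** Monotone response, including for partially ordered treatments, is due to Manski (1997). Our confounding assumption is a version of the marginal sensitivity model of Tan (2006). Without order restrictions, its tight bounds are known for means (Dorn and Guo, 2023) and for distributions (Frauen et al., 2023; Masten et al., 2025). Versions exist for transporting trial results (Nie et al., 2021; Asiaee et al., 2026) and for non-binary treatments (Dalal and Tchetgen Tchetgen, 2025). The single-study distribution bounds are the one-step case of our formula. Olivas-Martinez and Tchetgen Tchetgen (2026) intersect sensitivity constraints across levels of an instrument, which resembles our treatment of tied deployments. Khan et al. (2023) bound policy values without overlap using smoothness or monotonicity in the covariates.

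Our proofs use classical tools: quantile coupling (see Fill and Machida, 2001), shortest paths for difference constraints (Cormen et al., 2009), the extension formula of McShane (1934), and the argument behind Kantorovich–Rubinstein duality (Villani, 2009). Our contribution is the reduction of the identification problem to these tools and the resulting solution.

## 2 Model and Problem Setup

**Notation:** A model $\pi$ maps covariates $x\in\mathcal X$ to an output $\pi(x)\in\mathcal A$. Its performance $f_M(\pi,x)$ is known and lies in an arbitrary space $\mathcal M$. We call a pair $c=(a,m)\in\mathcal C=\mathcal A\times\mathcal M$ a *condition*, and write $c_\pi(x)=(\pi(x),f_M(\pi,x))$.

We have data from $K$ *cohorts*, each a trial arm or an observational deployment. Cohort $i$ used the model $\pi_i$, and we write $c_i=c_{\pi_i}$. The index $0$ denotes the target population, in which a new model $\pi_e$ with condition $c_e$ would be deployed. Outcomes are bounded and rescaled to $[0,1]$. All given functions and relations are jointly measurable.

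**Example 1 (Successive alerting systems).** A sepsis alert $\pi_1$ is trialed, and a more precise version $\pi_2$ is later adopted by hospitals that volunteer. The outcome is death ($0$), survival with lasting impairment ($1/2$), or recovery ($1$). We wish to evaluate a third version.

**Example 2 (Users with different priorities).** Performance is the pair (sensitivity, specificity). Each clinician's trust increases in both, with a personal trade-off that we do not know. No single number then ranks models for all clinicians.

We use the following structural causal model (SCM).

**Assumption 2.1 (Data Generating Process).** In population $i\in\{0,\dots,K\}$, covariates have law $Q_i$, and an unobserved variable $\epsilon$ has conditional law $\mu_i(\cdot\mid x)$. The $Q_i$ are known and have the same null sets. In every population, potential outcomes are
$$Y(c)=f_Y(c,X,\epsilon)\in[0,1].$$
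In cohort $i\ge1$ we observe $X$ and $Y=Y(c_i(X))$.

The variable $\epsilon$ is arbitrary and may describe the patient, the user and the site. Let $P_i$ be the observed law of $Y$ given $X=x$ in cohort $i$, and let $F_i$ be its cumulative distribution function (CDF). We usually suppress $x$, and $\mathbb E_X$ denotes an average over $X\sim Q_0$.

## 3 Identification and Bounds

**Goal:** We want to bound the *policy value* $V(\pi_e)$, the mean of $Y(c_e(X))$ in the target population. We make one assumption relating conditions and one relating populations.

**Assumption 3.1 (Ordered Response).** For each $x$ there is a known reflexive and transitive relation $\preceq$ on $\mathcal C$ such that $c\preceq c'$ implies $f_Y(c,x,\epsilon)\le f_Y(c',x,\epsilon)$ for all $\epsilon$.

We call $c$ and $c'$ *tied* if $c\preceq c'\preceq c$, and write $c\prec c'$ if $c\preceq c'$ without a tie. The monotonicity and neutral-action assumptions of Chen and Oberst are the case $\mathcal M=\mathbb R$ with
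$$(a,m)\preceq(a',m')\iff a=a'\text{ and }(m\le m'\text{ or }a=a_0),$$
where $a_0$ is the neutral action. Example 2 uses the coordinatewise order on $m$. The assumptions of Zhang et al. generate another such relation once the true label is included in $x$.

**Assumption 3.2 (Bounded Confounding).** There are known numbers $0\le\ell_i\le1\le u_i<\infty$, which may depend on $x$, such that, as measures,
$$\ell_i\,\mu_i\le\mu_0\le u_i\,\mu_i\qquad(i=1,\dots,K).$$

An arm randomized within the target population has $\ell_i=u_i=1$. For an observational cohort one may take $(\ell_i,u_i)=(1/\Gamma,\Gamma)$ for a sensitivity parameter $\Gamma\geq1$. No cohort has to be randomized. We call an SCM *compatible* if it satisfies our three assumptions and reproduces the observed laws.

Let $T=\{-1\}\cup[0,1]$ be the set of thresholds. Every outcome CDF has the boundary values $b(-1)=0$ and $b(1)=1$. Assumption 3.2 limits how much the target CDF of $Y(c_i)$ can change between two thresholds. Assumption 3.1 lets us pass from one cohort to another at a fixed threshold. A chain alternates between these two moves.

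**Definition 3.1 (Chains).** For $s,t\in T$, let
$$w_i(s,t)=\max\{\ell_i[F_i(t)-F_i(s)],\ u_i[F_i(t)-F_i(s)]\}.$$
Adjoin to $\mathcal C$ a least element $\bot$ and a greatest element $\top$. A *chain* from $(c,s)$ to $(c',t)$ consists of cohorts $i_1,\dots,i_h$, with repetition allowed, and thresholds $t_0,\dots,t_h\in T$, such that
$$c\preceq c_{i_1}\preceq\dots\preceq c_{i_h}\preceq c',\qquad t_0=s,\quad t_h=t.$$
Its *length* is $\sum_{r=1}^h w_{i_r}(t_{r-1},t_r)$. If $c\preceq c'$ and $t\le s$, we also allow an *empty chain* of length $0$. Let $W(c,s;c',t)$ be the infimum of these lengths, with $\inf\varnothing=+\infty$.

Thresholds may move in either direction, so lengths can be negative. Four inequalities on $W$ exhaust the testable content of the assumptions.

**Proposition 3.1 (Complete falsification).** *A compatible SCM exists if and only if, for almost every $x$,*
$$W(\bot,s;\top,s')\ge b(s')-b(s)\qquad\text{for all }s,s'\in\{-1,1\}.\tag{1}$$

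All proofs are in Appendix B. We now state the main result.

**Theorem 3.1.** *Define*
$$\overline G_c(t)=\min_{s=\pm1}\{b(s)+W(\bot,s;c,t)\},\qquad \underline G_c(t)=\max_{s=\pm1}\{b(s)-W(c,t;\top,s)\}.\tag{2}$$
*Under Assumptions 2.1, 3.1 and 3.2, for almost every $x$ and all $c$, the target CDF of $Y(c)$ given $X=x$ lies between $\underline G_c$ and $\overline G_c$. In particular, $L(\pi_e)\le V(\pi_e)\le U(\pi_e)$, where*
$$L(\pi_e)=1-\mathbb E_X\int_0^1\overline G_{c_e}(t)\,dt,\qquad U(\pi_e)=1-\mathbb E_X\int_0^1\underline G_{c_e}(t)\,dt.\tag{3}$$

To read the formula for $\overline G$, start at a threshold where every CDF is known, and move through increasingly favorable cohorts until reaching $c$. Each route bounds the probability of an outcome at most $t$, and we keep the best bound. Appendix A computes it without enumerating chains.

**Theorem 3.2 (Tightness).** *Suppose (1) holds for almost every $x$. For each $\theta\in[0,1]$ there is a compatible SCM in which, for almost every $x$ and all $c$, the conditional target CDF of $Y(c)$ is $(1-\theta)\overline G_c+\theta\underline G_c$. In this SCM, simultaneously for every model $\pi_e$,*
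$$V(\pi_e)=(1-\theta)L(\pi_e)+\theta U(\pi_e).$$
*Hence the identified set of $V(\pi_e)$ is exactly $[L(\pi_e),U(\pi_e)]$.*

**Remark 3.1 (Randomized data).** Suppose all $\ell_i=u_i=1$. Then the target CDF of $Y(c_i)$ is $F_i$, and formula (5) in Appendix A gives, for $t\in[0,1)$,
$$\overline G_c(t)=\min_{i:\,c_i\preceq c}F_i(t),\qquad \underline G_c(t)=\max_{i:\,c\preceq c_i}F_i(t),$$
with an empty minimum equal to $1$ and an empty maximum equal to $0$. Under the order of Chen and Oberst, these extrema are attained by the agreeing arms nearest in performance, or by any agreeing arm when the output is neutral. This recovers their bounds and their tightness theorem. Under the order of Zhang et al., our interval is tight and so lies within theirs.

**How much do long chains add?** Keeping only the empty and one-step chains in (2) gives, for $t\in[0,1]$,
$$\overline G_c(t)\le\min\Big\{1,\ \min_{i:\,c_i\preceq c}\min\{u_iF_i(t),\ 1-\ell_i[1-F_i(t)]\}\Big\}.\tag{4}$$
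This is the pointwise intersection of the known single-study bounds. For binary outcomes it is exact, since each cohort then only confines one probability to an interval. Three outcome values suffice for strict inequality (Section 5). In general, every cohort can be indispensable.

**Proposition 3.2 (Identification from confounded cohorts).** *Let $K\ge2$ and $\eta\in(0,1)$. Consider a covariate value at which $c_1\prec\dots\prec c_K\prec c_e$, and let $\ell_i=0$ and $u_i=2$. There are laws $P_1,\dots,P_K$ satisfying (1) for which the conditional value of $\pi_e$ is point identified and equals $1$. For every proper subset of the cohorts, both $Y(c_e)\equiv\eta$ and $Y(c_e)\equiv1$ are compatible with the data.*

Thus even the intersection of the tight bounds from all proper subsets has width at least $1-\eta$, whereas our interval has width zero.

**How should two models be compared?** The SCM that is worst for one model need not be best for another, so subtracting bounds loses information. The exact answer is an optimal transport cost for
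$$d(c,s;c',t)=\min\{W(c,s;c',t),\ \overline G_{c'}(t)-\underline G_c(s)\}.$$

**Theorem 3.3 (Tight comparisons).** *Suppose (1) holds for almost every $x$. Let $\pi^1,\dots,\pi^J$ be any models, with conditions $c^1,\dots,c^J$, and let $p,q$ be probability vectors on $\{1,\dots,J\}$. Define*
$$\mathrm{OT}_x=\inf_\kappa\int d(c^j,s;c^k,t)\,d\kappa,$$
*where $\kappa$ ranges over couplings of $(j,s)\sim p\otimes\mathrm{Unif}[0,1]$ and $(k,t)\sim q\otimes\mathrm{Unif}[0,1]$. Then*
$$\sup_{\text{compatible SCMs}}\ \sum_{j}(p_j-q_j)V(\pi^j)=\mathbb E_X[\mathrm{OT}_X].$$
*For each $n$, a finite transport problem with $Jn$ sources and $Jn$ sinks gives $\mathrm{OT}_x$ to within $2/n$.*

Point masses $p,q$ give the difference of two models, and exchanging them gives the other endpoint. For a simple gain in the setting of Chen and Oberst, consider patients to whom two updates give the same untrialed, non-neutral output. Subtraction places the effect of moving to the better-performing update in $[-1,1]$, while the tight interval is $[0,1]$. Section 5 shows a case in which only the tight comparison certifies a strict improvement.

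**What if more is known about the populations?** Suppose first that the target is the union of the cohorts, and that a patient is assigned to cohort $D=k$ with probability $\omega_k(x)>0$.

**Corollary 3.1 (Confounded assignment).** *In this setting, replace Assumption 3.2 by the requirement that, for $i\ne k$, the law of $Y(c_i)$ given $X=x$ and $D=k$ lies between $\Gamma^{-1}P_i$ and $\Gamma P_i$. Let $\overline G^{(k)},\underline G^{(k)}$ be given by (2) with $\ell_k=u_k=1$ and $(\ell_i,u_i)=(\Gamma^{-1},\Gamma)$ for $i\neq k$. Then the tight bounds are (3) with $\sum_k\omega_k\overline G^{(k)}$ and $\sum_k\omega_k\underline G^{(k)}$ in place of $\overline G$ and $\underline G$.*

For $K=2$, this is Tan's model combined with ordered response. Two further kinds of knowledge are common. We may wish to bound the dependence of assignment on all of $\epsilon$. We may also know that the arms of a trial share one population, although it differs from the target. The next result handles both.

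**Proposition 3.3 (One trial versus many).** *Fix $x$, and let outcomes take values in a known set of size $N$. Replace Assumption 3.2 by the existence of a finite measure $\rho$ such that*
$$\ell_i\mu_i\le\rho\le u_i\mu_i,\qquad \mu_0=\omega_0\rho+\sum_{i\ge1}\omega_i\mu_i,$$
*where $\ell_i>0$ and $\omega$ is a known probability vector. A* trial *is a set of cohorts known to share the same $\mu_i$, $\ell_i$ and $u_i$.*

*(a) With at most one trial, the tight bounds on the conditional value of $\pi_e$ are the values of linear programs with $O(KN^2)$ variables and $O(K^2N^2)$ constraints.*

*(b) With an unrestricted number of trials, deciding whether any such SCM fits the data is NP-hard, even for binary outcomes, two-arm trials and $\omega_0=1$.*

Taking $\omega_0=1$ gives Assumption 3.2. Taking $\omega_0=0$ and $(\ell_i,u_i)=(\Gamma^{-1},1)$ gives a pooled target with $\mu_i\le\Gamma\mu_k$ for all $i,k$, since $\rho$ can be taken to be the minimum of the $\mu_i$.

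**What can be certified from a finite sample?** Let $\mathcal X$ be a finite set of strata. Other covariates can be absorbed into $\epsilon$, provided the assumptions are stated at this level. Suppose that cohort $i$ supplies $n_{ix}\geq1$ independent outcomes in stratum $x$, with empirical CDF $\hat F_i$. Put
$$\eta_{ix}=\sqrt{\frac{\log(2K|\mathcal X|/\alpha)}{2n_{ix}}}.$$
Define $\hat w_i$ by replacing $F_i(t)-F_i(s)$ with $\hat F_i(t)-\hat F_i(s)+2\eta_{ix}$ in Definition 3.1. Let $\hat L,\hat U,\widehat{\mathrm{OT}}$ be the resulting quantities.

**Proposition 3.4 (Simultaneous confidence bounds).** *Under Assumptions 2.1, 3.1 and 3.2, with probability at least $1-\alpha$,*
$$\hat L\le L,\qquad\hat U\ge U,\qquad\widehat{\mathrm{OT}}_x\ge\mathrm{OT}_x$$
*for all models, comparisons and strata. On this event, for each model, $L-\hat L$ and $\hat U-U$ are bounded by a deterministic quantity that tends to zero as $\min_{i,x}n_{ix}\to\infty$. They are at most*
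$$4R\,\mathbb E_X\sum_i u_i\eta_{iX},$$
*with $R=1$ if no two cohorts are tied at any $x$, and with $R=N+1$ if outcomes take $N$ values.*

Because the event does not depend on the model, the guarantee survives choosing updates after inspecting the data.

## 4 Recommendations for Trial and Deployment Design

**Recommendation: Keep outcome data from every version.** A deployment can be too confounded to say much alone and still be very informative when joined to an earlier one. By Proposition 3.2, discarding a single superseded version can destroy identification.

**Recommendation: Record graded outcomes.** Chains carry information between outcome thresholds. Analyzing each dichotomization separately yields only (4).

**Recommendation: Bound the comparison that drives the decision.** To choose between the current model and an update, use Theorem 3.3. The sign of the difference can be identified even when the two separate intervals overlap.

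## 5 Numerical Study

We return to Example 1 and use exact population calculations. Consider one stratum with $c_1\prec c_2\prec c_e$, in which the probabilities of the outcomes $(0,1/2,1)$ are
$$P_1=(0.3,\,0.6,\,0.1),\qquad P_2=(0.3,\,0.1,\,0.6).$$
Let cohort 1 be randomized within the target population, and let $(\ell_2,u_2)=(1/\Gamma,\Gamma)$.

The trial gives $\overline G_{c_e}(t)\le0.3$ for $t<1/2$. For $t\in[1/2,1)$, the chain through cohorts $1,2$ with thresholds $-1,0,t$ gives $\overline G_{c_e}(t)\le0.3+0.1\Gamma$. Hence $L(\pi_e)\ge0.7-0.05\Gamma$. For $1\le\Gamma\le6$, equality is attained by giving $Y(c_2)$ and $Y(c_e)$ the target law $(0.3,\,0.1\Gamma,\,0.7-0.1\Gamma)$.

*Table 1: Lower bounds on the value of the update.*

| $\Gamma$ | Trial only (Chen and Oberst) | Deployment only | Intersection (4) | Theorem 3.1 |
|---|---|---|---|---|
| 1 | 0.40 | 0.65 | 0.65 | **0.65** |
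| 2 | 0.40 | 0.35 | 0.50 | **0.60** |
| 4 | 0.40 | 0.1625 | 0.425 | **0.50** |

Now let both cohorts be confounded with $\Gamma=2$. The tight separate bounds are $L(\pi_2)=0.35$ and $U(\pi_1)=0.525$, so subtraction gives only $V(\pi_2)-V(\pi_1)\ge-0.175$.

However, for $t\in[1/2,1)$, the chain through cohorts $1,2$ with thresholds $t,0,t$ has length $-0.3+0.2=-0.1$. For $t<1/2$, the empty chain has length $0$. The identity coupling in Theorem 3.3 therefore gives
$$V(\pi_2)-V(\pi_1)\ge0.05.$$
The target laws $(0.5,0.3,0.2)$ and $(0.5,0.2,0.3)$ attain this bound.

## 6 Conclusion and Limitations

We extended the tight bounds of Chen and Oberst to confounded deployments and partially ordered performance. One path length, $W$, determines the bounds, the testable implications and the tight comparisons between models.

Several limitations remain. The analyst must supply the order and the sensitivity parameters, which the data can refute but cannot confirm. Changes in care over time are covered only insofar as they are bounded shifts in $\epsilon$. Under the extra information of Proposition 3.3, we prove exactness only for finitely many outcome values. Our confidence bounds assume finitely many strata and independent observations, and we do not claim that they are efficient. Finally, for a single model under precisely the assumptions of Chen and Oberst, our interval equals theirs, as their tightness theorem requires.

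# Supplementary Material

## A Computing the Bounds

Fix $x$ and group tied cohorts into classes. For a class $k$, let $\underline P_k=\max_{i\in k}\ell_iP_i$ and $\overline P_k=\min_{i\in k}u_iP_i$, where the extrema are taken over densities with respect to $\sum_iP_i$. Put
$$\tilde w_k(s,t)=\begin{cases}\overline P_k((s,t]),&s\le t,\\-\underline P_k((t,s]),&s>t.\end{cases}$$

**Proposition A.1.** *Suppose (1) holds. Processing the classes in any order consistent with $\prec$, the recursion*
$$H_k(s)=\min\Big\{\mathbf 1\{s\ge0\},\ \min_{j\prec k}\tilde G_j(s)\Big\},\qquad \tilde G_k(t)=\inf_{s\in T}\{H_k(s)+\tilde w_k(s,t)\}$$
*returns $\tilde G_k=\overline G_{c_i}$ for every $i\in k$. For any condition $c$,*
$$\overline G_c(t)=\min\Big\{\mathbf 1\{t\ge0\},\min_{i:\,c_i\preceq c}\overline G_{c_i}(t)\Big\},\qquad \underline G_c(t)=\max\Big\{\mathbf 1\{t=1\},\max_{i:\,c\preceq c_i}\underline G_{c_i}(t)\Big\}.\tag{5}$$

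With $N$ outcome values, the infimum is computed for all $t$ by one forward and one backward running minimum. The total cost is $O(K^2N)$ per stratum. To compute $U$, apply the same procedure to $1-Y$ with the order reversed.

## B Proofs

Fix $x$. Call a family of functions $G_c:T\to\mathbb R$, $c\in\mathcal C$, *admissible* if

- **(i)** $G_c(-1)=0$ and $G_c(1)=1$ for all $c$;
- **(ii)** $G_{c'}(t)\le G_c(s)$ whenever $c\preceq c'$ and $t\le s$;
- **(iii)** $G_{c_i}(t)-G_{c_i}(s)\le w_i(s,t)$ for all $i$ and all $s,t\in T$.

Admissible families form a convex set. Each $G_c$ is nondecreasing with values in $[0,1]$, but we do not require right-continuity. A family depending on $x$ is *measurable* if $(c,x)\mapsto G_c(t)$ is measurable for each $t$. We abbreviate pairs $(c,t)$ by $\xi$ or $\zeta$, and write $G(\xi)$ and $W(\xi;\zeta)$.

The function $W$ is jointly measurable. Indeed, there are countably many sequences of cohorts, and right-continuity of the $F_i$ lets us restrict the interior thresholds of a chain to rationals.

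### B.1 Two lemmas

**Lemma B.1 (SCMs and admissible families).** *In a compatible SCM, the conditional target CDFs form an admissible family for almost every $x$. Conversely, let $G$ be measurable and admissible for almost every $x$. Then there is a compatible SCM whose conditional target CDFs are the right limits $G_c(t+)$ for $t\in[0,1)$. In this SCM,*
$$V(\pi)=1-\mathbb E_X\int_0^1G_{c_\pi}(t)\,dt\quad\text{for every }\pi.$$

*Proof.* Applying (iii) to both $(s,t)$ and $(t,s)$ shows that it is equivalent to
$$\ell_i[F_i(t)-F_i(s)]\le G_{c_i}(t)-G_{c_i}(s)\le u_i[F_i(t)-F_i(s)]\qquad(s\le t).\tag{6}$$
In a compatible SCM, (i) holds because outcomes lie in $[0,1]$, and (ii) follows from Assumption 3.1. Inequality (6) is Assumption 3.2 applied to the event $\{s<Y(c_i)\le t\}$.

For the converse, let $\epsilon$ take values in $(0,1)\cup[2,3]$, and let $\mu_0$ be uniform on $(0,1)$. For $v\in(0,1)$ and $y\in[0,1]$, set
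$$f_Y(c,x,v)=\inf\{t\in\mathbb Q\cap[0,1]:G_c(t)\ge v\},\qquad f_Y(c,x,2+y)=y.$$
This function is measurable, and by (ii) it satisfies Assumption 3.1. For $t\in[0,1)$, we have $f_Y(c,x,v)\le t$ if and only if $v\le G_c(t+)$. This gives the claimed target CDFs. The formula for $V$ follows because a monotone function has countably many jumps.

It remains to construct the cohort populations. By (6), $G_{c_i}$ is right-continuous, and both $G_{c_i}-\ell_iF_i$ and $u_iF_i-G_{c_i}$ are distribution functions of nonnegative measures. So the target law of $Y(c_i)$ has a density $g_i\in[\ell_i,u_i]$ with respect to $P_i$. To obtain a version that is jointly measurable in $x$ and $y$, take the upper limit of mass ratios over dyadic intervals and truncate it to $[\ell_i,u_i]$.

Since $g_i(Y(c_i))>0$ holds $\mu_0$-almost surely, we may define
$$\mu_i(B)=\int_{B\cap(0,1)}\frac{dv}{g_i(f_Y(c_i,x,v))}+P_i\{y:\ g_i(y)=0,\ 2+y\in B\}.$$
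For a Borel set $S\subseteq[0,1]$,
$$\mu_i\{Y(c_i)\in S\}=P_i(S\cap\{g_i>0\})+P_i(S\cap\{g_i=0\})=P_i(S).$$
Thus $\mu_i$ is a probability measure that reproduces the data. By construction, $d\mu_0/d\mu_i=g_i(Y(c_i))\in[\ell_i,u_i]$, which is Assumption 3.2. On the null set of $x$ where $G$ is not admissible, put $f_Y=0$ and $\mu_i=\mu_0$. ∎

**Lemma B.2 (Extreme admissible families).** *Fix $x$.*

*(a) $W(\xi;\zeta')\le W(\xi;\zeta)+W(\zeta;\zeta')$ whenever both terms on the right are less than $+\infty$.*

*(b) A real-valued family is admissible if and only if it satisfies (i) and*
$$G(\zeta)-G(\xi)\le W(\xi;\zeta)\qquad\text{for all }\xi,\zeta\in\mathcal C\times T.\tag{7}$$

*(c) If $G$ is admissible, then (1) holds and $\underline G\le G\le\overline G$.*

*(d) If (1) holds, then $\underline G$ and $\overline G$ are admissible, right-continuous, and satisfy (5).*

*Proof.* (a) Two nonempty chains can be concatenated, and two empty chains give an empty chain. If only the first is empty, raise the initial threshold of the second to that of $\xi$. If only the second is empty, lower the final threshold of the first to that of $\zeta'$. Neither change increases the length, since $w_i(s,t)$ is nonincreasing in $s$ and nondecreasing in $t$.

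(b) Applying (7) to empty and one-step chains gives (ii) and (iii). Conversely, let $G$ be admissible. Along a nonempty chain,
$$G_{c_{i_r}}(t_r)-G_{c_{i_r}}(t_{r-1})\le w_{i_r}(t_{r-1},t_r),\qquad G_{c_{i_{r+1}}}(t_r)\le G_{c_{i_r}}(t_r).$$
Summing these inequalities gives
$$G_{c_{i_h}}(t_h)-G_{c_{i_1}}(t_0)\le\text{length of the chain}.\tag{8}$$
Applying (ii) at both ends proves (7) for this chain. Empty chains are covered directly by (ii).

(c) For a chain from $(\bot,s)$ to $(c,t)$ with $s=\pm1$, substitute $G_{c_{i_1}}(t_0)=b(s)$ in (8). This gives $G_c(t)\le b(s)+\text{length}$, so $G\le\overline G$. For a chain from $(c,t)$ to $(\top,s)$, substitute $G_{c_{i_h}}(t_h)=b(s)$ to get $G\ge\underline G$. Substituting at both ends gives (1). The same inequalities hold for empty chains by (i) and monotonicity.

(d) Let $s'=\pm1$. The empty chain gives $\overline G_c(s')\le b(s')$. A chain ending at $(c,s')$ is also a chain ending at $(\top,s')$, so (1) gives $\overline G_c(s')\ge b(s')$. Likewise, the empty chain gives $\underline G_c(s')\ge b(s')$. A chain starting at $(c,s')$ also starts at $(\bot,s')$, so (1) gives $\underline G_c(s')\le b(s')$. Both families therefore satisfy (i).

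By (a), whenever $W(\xi;\zeta)<\infty$,
$$\overline G(\zeta)\le\overline G(\xi)+W(\xi;\zeta),\qquad \underline G(\xi)\ge\underline G(\zeta)-W(\xi;\zeta).$$
Empty chains now show that both families are nondecreasing in $t$, so their values lie in $[0,1]$. They are admissible by (b).

In the first identity of (5), the inequality $\le$ follows from (i) and (ii). For $\ge$, a nonempty chain from $(\bot,\pm1)$ to $(c,t)$ is also a chain to $(c_{i_h},t)$, where $c_{i_h}\preceq c$. An empty chain contributes at least $\mathbf 1\{t\ge0\}$ to the minimum in (2). The second identity follows in the same way using the first cohort of the chain. Finally, (6) gives right-continuity at each $c_i$, and (5) extends it to every $c$. ∎

### B.2 Proofs of Proposition 3.1, Theorems 3.1 and 3.2, and Corollary 3.1

*Proof of Proposition 3.1 and Theorem 3.1.* In a compatible SCM, the target CDFs are admissible by Lemma B.1. Lemma B.2(c) gives (1) and the CDF bounds, and integration gives the bounds (3). Conversely, if (1) holds almost everywhere, then $\overline G$ is measurable and admissible by Lemma B.2(d). Lemma B.1 supplies a compatible SCM. ∎

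*Proof of Theorem 3.2.* By Lemma B.2(d) and convexity, $(1-\theta)\overline G+\theta\underline G$ is measurable, admissible and right-continuous. Apply Lemma B.1. ∎

*Proof of Corollary 3.1.* For each $k$, the CDFs of the $Y(c)$ given $X=x$ and $D=k$ satisfy (i), (ii) and (6) with the stated constants. By Lemma B.2, they lie between the admissible families $\underline G^{(k)}$ and $\overline G^{(k)}$. Averaging over $k$ proves validity.

For tightness, let $\epsilon=(D,v)$, with $v$ an independent uniform variable. When $D=k$, let $Y(c)$ be the $v$-quantile of $(1-\theta)\overline G_c^{(k)}+\theta\underline G_c^{(k)}$. Property (ii) gives Assumption 3.1. Inequality (6) gives the observed law when $i=k$, and the sensitivity constraint when $i\ne k$. As $\theta$ varies over $[0,1]$, the value covers the whole interval. ∎

### B.3 Proof of Proposition 3.2

Choose $0=y_0<y_1<\dots<y_{K-1}=\eta$ and $y_K=1$. Let $P_1$ be the point mass at $y_1$. For $i\ge2$, let $P_i$ be uniform on $\{y_{i-2},y_i\}$. Since $\ell_i=0$ and $u_i=2$, constraint (6) says exactly that the target law of $Y(c_i)$ is supported within the support of $P_i$.

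Consequently, any nondecreasing sequence of constants for $Y(c_1),\dots,Y(c_K),Y(c_e)$ that respects the supports of the retained cohorts is compatible with their data. To see this, assign each other condition the largest constant at a condition below it, or $0$ if there is none, and apply Lemma B.1.

With all cohorts retained, the choice $Y(c_i)\equiv y_i$ and $Y(c_e)\equiv1$ is compatible. It is also forced in the target population. We have $Y(c_1)=y_1$ almost surely. If $Y(c_{i-1})=y_{i-1}$, then $Y(c_i)\ge y_{i-1}>y_{i-2}$, so $Y(c_i)=y_i$. Hence $Y(c_e)\ge y_K=1$.

Now remove cohort $j$, and set
$$Y(c_i)\equiv\begin{cases}y_i,&i<j,\\y_{j-1},&i=j,\\y_{i-2},&i>j.\end{cases}$$
This sequence is nondecreasing, respects the retained supports, and is bounded by $\eta$. It can be completed by either $Y(c_e)\equiv\eta$ or $Y(c_e)\equiv1$. Removing more cohorts only removes constraints. ∎

### B.4 Proof of Theorem 3.3

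Fix $x$ satisfying (1). For an admissible family $G$, the conditional contrast is
$$\Delta(G)=\sum_kq_k\int_0^1G_{c^k}(t)\,dt-\sum_jp_j\int_0^1G_{c^j}(s)\,ds.$$

**Upper bound.** Lemma B.2(b,c) gives $G(\zeta)-G(\xi)\le d(\xi;\zeta)$. Since an admissible family exists and $d\le1$, we have $|d|\le1$. Integrating against any coupling gives $\Delta(G)\le\mathrm{OT}_x$.

**Properties of the cost.** For $\xi,\zeta,\zeta'\in\mathcal C\times T$ and $s=\pm1$,
$$d(\xi;\xi)\le0,\qquad d(\xi;\zeta')\le d(\xi;\zeta)+W(\zeta;\zeta'),\qquad d(\xi;c,s)=b(s)-\underline G(\xi).\tag{9}$$
The first relation uses the empty chain. The second holds for each term in the minimum defining $d$, by Lemma B.2. For the third, (7) applied to $\underline G$ gives $W(\xi;c,s)\ge b(s)-\underline G(\xi)$, while the other term of the minimum equals this value. Moreover, $d(c,s;c',t)$ is nonincreasing in $s$ and nondecreasing in $t$, because both terms are.

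**Discretization.** Place sources at $(c^j,r/n)$ for $r=0,\dots,n-1$, each with mass $p_j/n$. Place sinks at $(c^k,r/n)$ for $r=1,\dots,n$, each with mass $q_k/n$. Denote these masses by $p_\xi$ and $q_\zeta$, and let $\mathrm{OT}^n_x$ be the minimum transport cost under $d$.

Spread each source uniformly over the interval of length $1/n$ to its right, and each sink over the interval to its left. This turns a finite transport plan into a coupling $\kappa$. By the monotonicity of $d$, the cost does not increase. Thus $\mathrm{OT}_x\le\mathrm{OT}^n_x$.

**A nearly optimal family.** Linear programming duality provides numbers $\phi_\xi,\psi_\zeta$ such that
$$\psi_\zeta-\phi_\xi\le d(\xi;\zeta),\qquad \sum_\zeta q_\zeta\psi_\zeta-\sum_\xi p_\xi\phi_\xi=\mathrm{OT}^n_x.$$
For every $\zeta\in\mathcal C\times T$, define
$$H(\zeta)=\min_\xi\{\phi_\xi+d(\xi;\zeta)\},\qquad G^n(\zeta)=H(\zeta)-\min_\xi\{\phi_\xi-\underline G(\xi)\},$$
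where both minima run over sources. The second relation in (9) shows that $G^n$ satisfies (7), and the third shows that it satisfies (i). So $G^n$ is admissible.

We have $H\le\phi$ at sources, by the first relation in (9), and $H\ge\psi$ at sinks. Since both total masses equal one,
$$\sum_\zeta q_\zeta G^n(\zeta)-\sum_\xi p_\xi G^n(\xi)\ge\mathrm{OT}^n_x.$$
A left or right Riemann sum of a monotone $[0,1]$-valued function is within $1/n$ of its integral. Therefore
$$\mathrm{OT}^n_x-2/n\le\Delta(G^n)\le\mathrm{OT}_x\le\mathrm{OT}^n_x.\tag{10}$$

**Averaging over covariates.** Only the cost vector of the finite program depends on $x$. Choosing the first optimal basis in a fixed finite list makes $\phi$, and hence $G^n$, measurable. By (10), $\mathrm{OT}_x=\lim_n\mathrm{OT}^n_x$ is measurable too. Lemma B.1 turns $G^n$ into a compatible SCM whose contrast is at least $\mathbb E_X[\mathrm{OT}_X]-2/n$. Let $n\to\infty$. ∎

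### B.5 Proof of Proposition 3.3

**(a)** Let $\mathcal Y$ be the outcome set, and let $\mathcal T$ be the trial, with constants $\ell,u$. If there is no trial, take $\mathcal T=\{1\}$. For each $\sigma=(z,\beta)\in\mathcal Y\times\{1/u,1/\ell\}$, introduce a mass $\rho_\sigma\ge0$ and nonnegative measures $\rho_{i\sigma},\mu_{i\sigma}$ on $\mathcal Y$, for $i=1,\dots,K$. Put $\rho_{e\sigma}=\rho_\sigma\delta_z$. Impose the following constraints:

1. $\rho_{i\sigma}(\mathcal Y)=\rho_\sigma$, and $\omega_0\sum_\sigma\rho_\sigma=\omega_0$.
2. $\sum_\sigma\mu_{i\sigma}=P_i$.
3. $\ell_i\mu_{i\sigma}\le\rho_{i\sigma}\le u_i\mu_{i\sigma}$, and $\mu_{i\sigma}=\beta\rho_{i\sigma}$ for $i\in\mathcal T$.
4. $\rho_{k\sigma}([0,y])\le\rho_{i\sigma}([0,y])$ for all $y\in\mathcal Y$ and all $i,k\in\{1,\dots,K,e\}$ with $c_i\preceq c_k$.

These define a bounded polytope of the stated size. We show that the identified set is the range, over this polytope, of
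$$\sum_{\sigma=(z,\beta)}z\Big(\omega_0\rho_\sigma+\sum_{i\ge1}\omega_i\mu_{i\sigma}(\mathcal Y)\Big).\tag{11}$$

Given an SCM, let $g\in[1/u,1/\ell]$ be the density of the trial population with respect to $\rho$. Choose a probability kernel $\lambda(\beta\mid\epsilon)$ on $\{1/u,1/\ell\}$ with mean $g(\epsilon)$. Define measures on pairs $(\epsilon,\beta)$ by
$$\tilde\rho=\rho\otimes\lambda,\qquad\tilde\mu_i=\beta\tilde\rho\ \ (i\in\mathcal T),\qquad\tilde\mu_i=\mu_i\otimes\lambda\ \ (i\notin\mathcal T).$$
These have the original $\epsilon$-marginals and satisfy the same ratio bounds. Restrict them to the event that $Y(c_e)=z$ and the label is $\beta$. Let $\rho_{i\sigma}$ and $\mu_{i\sigma}$ be the resulting measures of $Y(c_i)$ under $\tilde\rho$ and $\tilde\mu_i$. Constraints 1–4 hold, and (11) is the conditional value of $\pi_e$.

Conversely, take a feasible point. Let $\epsilon=(\sigma,v)$ and $\rho=\sum_\sigma\rho_\sigma\,\delta_\sigma\otimes\mathrm{Unif}(0,1)$, omitting each $\sigma$ with $\rho_\sigma=0$. For $i\in\{1,\dots,K,e\}$, let $Y(c_i)$ be the $v$-quantile of $\rho_{i\sigma}/\rho_\sigma$. Constraint 4 makes these outcomes ordered. For any other $c$, let $Y(c)$ be the largest of them with $c_i\preceq c$, or $\min\mathcal Y$ if there is none.

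Define $\mu_i$ by
$$\frac{d\mu_i}{d\rho}=\frac{\mu_{i\sigma}(\{Y(c_i)\})}{\rho_{i\sigma}(\{Y(c_i)\})}.$$
Since $\ell_i>0$, the measures $\mu_{i\sigma}$ and $\rho_{i\sigma}$ have the same support. So constraint 2 shows that $\mu_i$ reproduces $P_i$. Constraint 3 gives the ratio bounds, and gives $\mu_i=\beta\rho$ for all arms of the trial. Constraint 1 makes $\mu_0$ a probability measure. Finally, $Y(c_e)=z$, so its target mean is (11).

**(b)** The fractional chromatic number of a graph is at most $1/\theta$ exactly when some random independent set contains each vertex with probability $\theta$. Deciding this for a given graph and rational $\theta$ is NP-hard (Lund and Yannakakis, 1994). We may assume $0<\theta<1/2$, since otherwise the question is whether the graph is bipartite or has no edges. Put $\Gamma=1/\theta-1>1$.

Give each vertex $v$ its own condition, with no order relations between distinct vertices. For each $v$, include an unconfounded cohort with success probability $\theta$. For each edge $vv'$, oriented arbitrarily, include a two-arm trial with constants $(1/\Gamma,\Gamma)$ and success probabilities $\Gamma\theta$ under $v$ and $\theta/\Gamma$ under $v'$.

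In any SCM fitting these data, the density of that trial's population with respect to $\mu_0$ must be $\Gamma$ on $\{Y(v)=1\}$ and $1/\Gamma$ on $\{Y(v')=1\}$. These events are therefore almost surely disjoint. Hence $\{v:Y(v)=1\}$ is a random independent set with the required marginals.

Conversely, given such a set, use its indicators as the target potential outcomes. Give the trial on $vv'$ the density $\Gamma$ on $\{Y(v)=1\}$ and $1/\Gamma$ elsewhere. This density integrates to $\Gamma\theta+(1-\theta)/\Gamma=1$ and reproduces both arms. ∎

### B.6 Proof of Proposition 3.4

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical CDF of $n$ independent draws from $F$ satisfies $\Pr(\sup_t|\hat F(t)-F(t)|>\eta)\le2e^{-2n\eta^2}$. By a union bound, with probability at least $1-\alpha$ every $\hat F_i$ is uniformly within $\eta_{ix}$ of $F_i$, in every stratum.

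The map $z\mapsto\max\{\ell_iz,u_iz\}$ is nondecreasing and $u_i$-Lipschitz. So on this event,
$$w_i\le\hat w_i\le w_i+4u_i\eta_{ix}.\tag{12}$$
The first inequality gives $\hat W\ge W$. Thus $\overline G$ can only increase, $\underline G$ can only decrease, and $d$ can only increase. This proves the coverage claims.

By (12), the errors are at most those caused by adding $\delta=4\max_{i,x}u_i\eta_{ix}$ to every step of every chain. Each chain has finitely many steps, so the modified infima decrease to the original ones as $\delta\downarrow0$. The modified CDF bounds stay in $[0,1]$. Dominated convergence shows that the errors tend to zero.

For the explicit bound, it suffices by (12) to show that chains using each cohort at most $R$ times give the same infima. If no two cohorts are tied, all uses of one cohort are consecutive. They can be merged, because $w_i(s,t')\le w_i(s,t)+w_i(t,t')$. This gives $R=1$.

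If outcomes take $N$ values, then $T$ splits into at most $N+1$ cells on which all the $F_i$ are constant. Suppose $i_r=i_{r'}=i$ for some $r<r'$, with $t_r$ and $t_{r'}$ in the same cell. By (7), steps $r+1,\dots,r'$ have total length at least $\overline G_{c_i}(t_{r'})-\overline G_{c_i}(t_r)$, which is zero by (6). Delete these steps and replace $t_r$ by $t_{r'}$. The length does not increase. Repeating this leaves at most $N+1$ uses of each cohort. ∎

### B.7 Proof of Proposition A.1

Formula (5) was proved in Lemma B.2(d). By (ii), $\overline G_{c_i}$ is the same function $\overline G_k$ for all $i$ in class $k$. By (6), its law lies between $\underline P_k$ and $\overline P_k$. Hence $\underline P_k\le\overline P_k$ and
$$\overline G_k(t)\le\overline G_k(s)+\tilde w_k(s,t).$$
Induction over the classes gives $\overline G_k\le H_k$, and therefore $\overline G_k\le\tilde G_k$.

For the reverse inequality, note that $\tilde w_k(s,t)$ is the larger of the signed increments from $s$ to $t$ of the distribution functions of $\underline P_k$ and $\overline P_k$. It therefore satisfies the triangle inequality, which gives
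$$\tilde G_k(t)-\tilde G_k(s)\le\tilde w_k(s,t)\le w_i(s,t)\qquad(i\in k).$$
Thus $\tilde G_k$ satisfies (iii) and is nondecreasing.

Taking $s=t$ in the recursion gives $\tilde G_k\le H_k$. This yields the order constraints between classes. Together with $\tilde G_k\ge\overline G_k$, it also yields the boundary values (i). Extending $\tilde G$ to all conditions by the minimum in (5) now gives an admissible family. Lemma B.2(c) implies $\tilde G\le\overline G$. ∎
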